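# Adversarial Generalization of Graph Neural Networks under Every Attack: A Sharp Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker of a graph neural network (GNN) can alter the features of many nodes, rewire edges and inject nodes, and message passing lets these changes interact. Known robust generalization bounds pay for this through the size of the weight matrices or the size of the attack set. We show that neither payment is needed. For GNNs of fixed depth and any width with bounded $\ell_\infty$ operator norms, the adversarial generalization gap is $\tilde O((d/m)^{1/4})$ **for every graph and every attack**, where $d$ is the feature dimension and $m$ is the number of labeled nodes. This rate is optimal: a three-layer ReLU graph convolutional network attains it under ordinary $\ell_\infty$ feature attacks. It improves to $\tilde O(\sqrt{d/m})$ if there is no message passing, if the depth is two, or if the activation is smooth. We also determine, up to logarithms, the worst-case gap as a function of the feature budget, the receptive field and the edge budget. The upper bounds follow from the metric entropy of the class over all graphs, which we show to be $d/\epsilon^4$ up to logarithms.

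## 1. Introduction

GNNs can be misled by small changes to a graph (Zügner et al., 2018), and adversarial training is a standard defense. It is useful only if robustness on the labeled nodes carries over to the others.

Cao et al. (2025) study this question in the transductive setting. They single out the difficulty that is special to graphs: perturbations of different nodes interact through message passing. Their analysis covers an attack that adds one common vector to all nodes, and their bounds are proportional to the width. They leave topology attacks and fast rates open.

The cost of the interaction itself has remained unknown, because the two available methods lose track of it. Covering the weights gives bounds that grow with the width. Covering the attack set gives bounds that grow with the number of attacked nodes and edges. Neither method says whether a wide, norm-bounded GNN on a large graph generalizes robustly at all.

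We prove that it does, and we find the rate. The contributions are as follows.

- **One bound for all attacks.** The gap is $\tilde O((d/m)^{1/4})$, with no dependence, even logarithmic, on the width, the graph size or the attack set (Theorem 4.7).
- **A matching lower bound.** Interacting perturbations change the exponent of the rate from $1/2$ to $1/4$. This happens for ReLU networks from depth three on (Theorem 4.8). It does not happen for smooth activations at any fixed depth.
- **Sharp rates for the standard attacks.** Feature attacks of size $\theta$ on receptive fields of $R$ nodes have worst-case gap
$$m^{-1/2}+\min\big\{\theta,\ \sqrt{Rd/m},\ (\theta^2d/m)^{1/4}\big\},$$
and attacks on $\kappa$ edges have worst-case gap $\min\{\sqrt{\kappa/m},\,m^{-1/4}\}$, both up to logarithms (Propositions 4.11 and 4.13).

*Table 1. Adversarial generalization bounds at fixed depth and fixed operator norms.*

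| Reference | Model | Attack | Bound grows with |
|---|---|---|---|
| Mustafa et al. (2022) | NN | Parametrized set | Dimension of the attack set |
| Xiao et al. (2024) | NN | Any bounded set | Entrywise $\ell_1$ norms of the weights |
| Sun and Lin (2024); Liang et al. (2026) | GNN | Features and edges | Frobenius norms of the weights |
| Cao et al. (2025) | GNN | One shared vector | Width and $d$ |
| This paper | GNN | Arbitrary | $d$ only, with a matching lower bound |

## 2. Related Work

**Adversarial generalization analysis.** Yin et al. (2019) and Awasthi et al. (2020) bound the adversarial Rademacher complexity of linear and shallow models. Mustafa et al. (2022) cover the attack set, an idea that Cao et al. (2025) carry to graphs and that underlies our term $\sqrt{Rd/m}$. The bounds of Xiao et al. (2024), Sun and Lin (2024) and Liang et al. (2026) involve entrywise norms of the weights. These are unbounded on the class studied here.

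For general VC classes, robust empirical risk minimization can fail (Montasser et al., 2019), while improper learners attain the non-robust rates (Hanneke and Shaeiri, 2026). Our subject is the gap of the trained network itself.

**Covering numbers on graphs.** Levie (2023), Vasileiou et al. (2024) and Amran et al. (2026) derive generalization bounds from covers of spaces of graphs. They treat general Lipschitz message passing networks, and their entropy bounds are exponential in $1/\epsilon$, dependent on the graph order, or not explicit. Under norm constraints we obtain a polynomial bound with the optimal exponent.

**Sources of the techniques.** Our sampling scheme is multilevel Monte Carlo (Giles, 2008) for nested expectations (Beck et al., 2020; Syed and Wang, 2023). Its mixed-difference form follows Haji-Ali et al. (2016). Multiplying two sketch lengths is the derandomization of simultaneous messages by Babai and Kimmel (1997).

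The lower bound simulates the Merlin–Arthur protocol for the index function (Chakrabarti et al., 2009), with a proof of proximity in the sense of Ben-Sasson et al. (2006). We build that proof from expander codes (Sipser and Spielman, 1996), nested as in Kumar and Mon (2024) and Cohen and Yankovitz (2024). We prove the versions that we need.

## 3. Preliminary

An *input* $\xi$ consists of graph filters $P_1,\dots,P_L\in\mathbb R^{n\times n}$, features $X\in\mathbb R^{n\times d}$ and a node $v$. The number of nodes $n$ is arbitrary. A network computes
$$H^0=X,\qquad H^l=\sigma_l(P_lH^{l-1}W_l),\qquad f(\xi)=H^L_v\in\mathbb R. \tag{1}$$
The *ReLU GCN* has ReLU hidden activations, the identity as $\sigma_L$, and the random walk filter $P_l=(\mathbf D+I)^{-1}(A+I)$ of a simple undirected graph with degree matrix $\mathbf D$.

There are $N=m+u$ *target* nodes, and the graph may contain other nodes as well. Target $i$ has a label $y_i$ and a nonempty *attack set* $U_i$ of inputs. These sets are arbitrary, so they may encode feature changes, edge changes, node injection, or all three. After they are fixed, a uniformly random set $S$ of $m$ targets is chosen for training. We assume $m\le u$; otherwise exchange the two. The adversarial risks are
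$$\widetilde R_m(f)=\frac1m\sum_{i\in S}\sup_{\xi\in U_i}\ell(f(\xi),y_i),\qquad \widetilde R_u(f)=\frac1u\sum_{i\notin S}\sup_{\xi\in U_i}\ell(f(\xi),y_i),$$
and the gap is $Gen(f)=|\widetilde R_m(f)-\widetilde R_u(f)|$.

**Definition 3.1.** For a class $\mathcal F$ of functions on a set $\mathcal U$, let $\mathcal N(\mathcal F,\epsilon,\mathcal U)$ be the least number of real functions on $\mathcal U$ such that each $f\in\mathcal F$ is within $\epsilon$ of one of them everywhere on $\mathcal U$.

**Definition 3.2.** Let all labels be $+1$. The class $\mathcal F$ *$\gamma$-overfits* the targets if, for every subset $S$ of them, some $f\in\mathcal F$ satisfies
$$\inf_{U_i}f\ge\gamma\quad(i\in S),\qquad \inf_{U_i}f\le-\gamma\quad(i\notin S).$$

Such an $f$ has robust training error $0$ and robust test error $1$. For the hinge loss it has $Gen(f)\ge2\gamma$.

## 4. Main Results

We first treat arbitrary attacks, and then specific attacks and architectures. All proofs are in Appendix B. The symbols $\tilde O$ and $\tilde\Omega$ hide constants and powers of logarithms of $m$, $d$, $1/\epsilon$ and the smoothness constant $\beta$ below. The constants and the powers depend only on $L$.

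### 4.1. Generalization Analysis under Arbitrary Attacks

**Assumption 4.1.** In every clean or attacked input, the features lie in $[-1,1]$ and each row of each $P_l$ has $\ell_1$ norm at most $1$. Each $W_l$ satisfies $\|xW_l\|_\infty\le\|x\|_\infty$ for all row vectors $x$.

**Assumption 4.2.** Each $\sigma_l$ is $1$-Lipschitz with $\sigma_l(0)=0$. On $[-1,1]$, the loss $\ell(\cdot,y)$ is $1$-Lipschitz with values in $[0,2]$.

We write $\mathcal X$ for the set of all such inputs, on graphs of all sizes, and $\mathcal F$ for the set of all such networks, of all widths.

*Remark 4.3.* These are normalized forms of the norm constraints used by Cao et al. (2025). Suppose that the features, filters, weights and Lipschitz constants are instead bounded by $b$, $g$, $w_l$ and $\rho_l$. Rescaling the activations reduces this to the normalized case. It multiplies the outputs by $bg^L\prod_l\rho_lw_l$, and it multiplies the smoothness constant by the scale of the pre-activations. The random walk filter has $g=1$ on every graph.

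The first lemma is a standard reduction to covering numbers.

**Lemma 4.4.** *Let $\mathcal U=\bigcup_iU_i$ and $0<\mu\le1$. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}Gen(f)\le C\Big(\mu+\frac1{\sqrt m}\int_\mu^1\sqrt{\log\mathcal N(\mathcal F,\epsilon,\mathcal U)}\,d\epsilon+\sqrt{\frac{\log(2/\delta)}m}\Big).$$

Both $\mathcal F$ and $\mathcal X$ have unboundedly many parameters. Nevertheless, a single small cover works on all of $\mathcal X$.

**Theorem 4.5.** *Let $0<\epsilon\le1$.*

*(a) $\log\mathcal N(\mathcal F,\epsilon,\mathcal X)=\tilde O(d/\epsilon^4)$.*

*(b) If every $\sigma_l$ has a $\beta$-Lipschitz derivative, the bound is $\tilde O((1+\beta)^2d/\epsilon^2)$.*

*(c) If $L\le2$, or if only inputs with identity filters are allowed, the bound is $\tilde O(d/\epsilon^2)$.*

*Remark 4.6.* The proof uses the symmetry of (1) between filters and weights. A graph can be replaced by a random sketch of $\tilde O(d/\epsilon^2)$ bits, and a network by a random sketch of $\tilde O(1/\epsilon^2)$ bits. Removing the randomness multiplies the two lengths. For smooth activations, the errors of the two sketches interact only through their product. A fine sketch on one side then needs only a coarse sketch on the other.

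**Theorem 4.7.** *For every graph and all attack sets $U_i\subseteq\mathcal X$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}Gen(f)\le\tilde O\Big(\big(d/m\big)^{1/4}\Big)+C\sqrt{\frac{\log(2/\delta)}m}.$$
*The first term improves to $\tilde O((1+\beta)\sqrt{d/m})$ in case (b) of Theorem 4.5, and to $\tilde O(\sqrt{d/m})$ in case (c).*

The fourth root is not an artifact of the proof or of unusual attack sets. By the *$\theta$-feature attack* we mean the attack that may change each entry of $X$ by at most $\theta$, staying in $[-1,1]$.

**Theorem 4.8.** *Let $L\ge3$, let $m=u$ be sufficiently large, and let $C\log m\le d\le m$. There is a forest on which the ReLU GCN $\gamma$-overfits the targets under the $\theta$-feature attack, with*
$$\theta=c/\log m,\qquad \gamma=\tilde\Omega\big((d/m)^{1/4}\big).$$
*The overfitting networks classify every clean target correctly.*

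*Remark 4.9.* There are four consequences.

1. The $2^{2m}$ networks are pairwise $2\gamma$ apart, so the bound in Theorem 4.5(a) is optimal up to logarithms.
2. To guarantee that a robust training margin $\gamma$ carries over to the test nodes, about $d/\gamma^4$ labels are necessary and sufficient. Sufficiency is Theorem 4.7 applied to the ramp loss.
3. For the smooth loss $(\gamma-yf)_+^2$, these networks have training risk $0$ and test risk $\tilde\Omega(\sqrt{d/m})$. Hence smoothness of the loss cannot give a fast rate $1/m$ that is free of the width and the graph.
4. Smoothness of the *activation* does improve the rate. ELU and tanh fall under case (b). This is consistent with the empirical advantage of smooth activations in adversarial training (Xie et al., 2020).

The improved rate is optimal as well.

**Proposition 4.10.** *Suppose that on one-node graphs $\mathcal F$ contains $x\mapsto\psi(w\cdot x)$ for all $\|w\|_1\le1$, with $\psi$ strictly increasing. This holds for ELU, tanh and the ReLU GCN. If $24\le d\le m=u$, then some attack sets give $\mathbb E\sup_fGen(f)\ge c_\psi\sqrt{d/m}$ for the hinge loss.*

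### 4.2. Adversarial Generalization Gap for Specific Attacks and Models

In this subsection $\tilde O$ may also hide powers of $\log n$. Upper bounds hold with probability $1-\delta$, after adding $C\sqrt{\log(2/\delta)/m}$. Lower bounds are for the ReLU GCN with $L\ge3$, sufficiently large $m=u$ and $d\ge C\log m$. They use forests of size polynomial in $m$.

**Feature attacks.** Suppose that the output at each target depends on the features of at most $R$ nodes, its receptive field. Put
$$\Gamma=\frac1{\sqrt m}+\min\Big\{\theta,\ \sqrt{\frac{Rd}m},\ \Big(\frac{\theta^2d}m\Big)^{1/4}\Big\}.$$

**Proposition 4.11.** *Under the $\theta$-feature attack, $\sup_fGen(f)=\tilde O(\Gamma)$. Conversely, for all $R\ge L+2$ and $\theta\le c/\log m$, there is a forest with receptive fields of size at most $R$ on which $\mathcal F$ $\tilde\Omega(\Gamma)$-overfits the targets.*

*Remark 4.12.* This formula measures the interaction between perturbations. Each attacked node adds $d$ to the effective dimension until $R$ reaches about $\theta\sqrt{m/d}$. Further nodes add nothing.

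**Topology attacks.** Now the features are fixed. Each $U_i$ is any set of inputs obtained by inserting or deleting at most $\kappa\ge1$ edges and recomputing the filters.

**Proposition 4.13.** *For every such attack,*
$$\sup_fGen(f)=\tilde O\big(\min\{\sqrt{\kappa/m},\ m^{-1/4}\}\big).$$
*Conversely, on some forest $\mathcal F$ overfits with a margin of this order, up to logarithms. The attack there deletes at most $\kappa$ edges and must leave every node more than half of its neighbors.*

*Remark 4.14.* This answers the question on topology attacks raised by Cao et al. (2025). The feature dimension enters only through logarithms. Degree-based local constraints of the kind used in the lower bound are advocated by Gosch et al. (2023).

**APPNP and GCNII.** APPNP is the case of (1) in which all filters but the last are identities. GCNII, and other models with skip connections, have layers
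$$H^l=\sigma_l\Big(\sum_{s=1}^J\alpha_{l,s}P_{l,s}H^{\tau(l,s)}W_{l,s}\Big),\qquad\tau(l,s)<l,\quad\sum_s|\alpha_{l,s}|\le1. \tag{2}$$

**Proposition 4.15.** *Fix $J$, $\tau$ and $\alpha$, and let each filter and weight matrix satisfy Assumption 4.1. Then Theorem 4.5(a,b) and the corresponding bounds of Theorem 4.7 hold for (2), with constants that also depend on $J$.*

## 5. Conclusion

Norm control alone guarantees robust generalization for fixed-depth GNNs, whatever the attacker may do to the graph. Interacting perturbations have a real but bounded price. For ReLU networks of depth at least three, they raise the number of labels needed for accuracy $\epsilon$ from $d/\epsilon^2$ to $d/\epsilon^4$. Smooth activations remove this change of exponent.

## A. Notations

The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ may depend on $L$. For a random variable with values in a Hilbert space, $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. For a bit string $s$ and a set $J$ of its positions, $\chi_J(s)=(-1)^{\sum_{j\in J}s_j}$. Auxiliary letters are local to each subsection.

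## B. Proof of Main Results

### B.1. Sketching Graphs and Networks

A *graph tree* of height $0$ is a vector $x\in[-1,1]^d$. A *network tree* of height $0$ is an index $c\in[d]$. A tree of height $l\ge1$, of either kind, is a finite list of pairs, each consisting of a real coefficient and a tree of height $l-1$ of the same kind. A tree has *weight* at most $\lambda$ if the coefficients at every vertex have $\ell_1$ norm at most $\lambda$.

Put $\langle c,x\rangle=x_c$. For a network tree $a=((w_i,a_i))_i$ and a graph tree $b=((p_s,b_s))_s$ of height $l$, put
$$[a,b]=\sum_{i,s}w_ip_s\langle a_i,b_s\rangle,\qquad\langle a,b\rangle=\sigma_l([a,b]).$$
Unrolling (1) gives $f(\xi)=\langle a_f,b_\xi\rangle$, where both trees have height $L$ and weight at most $1$.

By induction, trees of height $l$ and weights $\lambda,\lambda'$ satisfy $|\langle a,b\rangle|\le(\lambda\lambda')^l$. When both weights are at most $1$, moving every leaf of $b$ by at most $\epsilon$ in $\ell_\infty$ changes $\langle a,b\rangle$ by at most $\epsilon$. We may therefore round features to a grid of $(C/\epsilon)^d$ points.

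Fix an integer $K\ge0$ and put $\Lambda=3(K+1)$. For a tree $b$ of either kind with weight at most $1$, and for $0\le k\le K$, we define a random *sketch* $b^{(k)}$. At height $0$, $b^{(k)}=b$. Otherwise, for each $j=0,\dots,k$, repeat the following $2^{k-j}$ times:

1. Draw child $s$ with probability $|p_s|$. With the remaining probability, do nothing.
2. Add the pair $(\operatorname{sgn}(p_s)2^{j-k},\,b_s^{(j)})$ to the list.
3. If $j\ge1$, also add $(-\operatorname{sgn}(p_s)2^{j-k},\,b_s^{(j-1)})$.

All draws and all recursive sketches are independent.

**Lemma B.1.** *At height $l$, the sketch $b^{(k)}$ has weight at most $\Lambda$ and at most $\Lambda^l2^k$ vertices. The level-$k$ sketches of all trees of height $L$ whose leaves lie in a given set of size $B$ form a set of log-cardinality at most $\Lambda^L2^k\log(3\Lambda B)$.*

*Proof.* Each $j$ contributes coefficients of total mass at most $2$. By induction, the number of vertices is at most
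$$1+\sum_{j=0}^k2^{k-j}\cdot\tfrac32\,2^j\Lambda^{l-1}\le\Lambda^l2^k.$$
There are at most $4^V$ ordered trees with at most $V$ vertices. Each coefficient takes one of $2(K+1)$ values, and each leaf takes one of $B$. ∎

For a function $\varphi$ on trees of height $l-1$, write $b[\varphi]=\sum_sp_s\varphi(b_s)$.

**Lemma B.2.** *Let $b$ have weight at most $1$, and let $\varphi$ take values in a Hilbert space. Suppose that, for all $s$ and all $j\le k$,*
$$\|\varphi(b_s)\|\le e,\qquad\|\varphi(b_s^{(j)})-\varphi(b_s)\|_2\le e2^{-j/2}.$$
*Then $\|b^{(k)}[\varphi]-b[\varphi]\|_2\le\Lambda e2^{-k/2}$.*

*Proof.* The expectation of $b^{(k)}[\varphi]$ telescopes to $\sum_sp_s\mathbb E\varphi(b_s^{(k)})$. So the squared bias is at most $e^22^{-k}$. The draws with $j=0$ contribute variance at most $4e^22^{-k}$. Those with a given $j\ge1$ contribute at most
$$2^{j-k}(1+\sqrt2)^2e^22^{-j}\le6e^22^{-k}.$$
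The total is at most $6(k+1)e^22^{-k}\le\Lambda^2e^22^{-k}$. ∎

**Lemma B.3.** *Let $a,b$ have height $l$, and let $j,k\le K$.*

*(a) If $b$ has weight at most $1$ and $a$ has weight at most $\lambda$, where $\lambda\ge1$, then*
$$\|\langle a,b^{(k)}\rangle-\langle a,b\rangle\|_2\le(\lambda\Lambda)^l2^{-k/2}.$$
*The same holds for $[\cdot,\cdot]$, and with the roles of $a$ and $b$ exchanged.*

*(b) Suppose that both weights are at most $1$ and that the activations have $\beta$-Lipschitz derivatives. For independent sketches, put*
$$\mathcal D_{j,k}=\langle a^{(j)},b^{(k)}\rangle-\langle a^{(j)},b\rangle-\langle a,b^{(k)}\rangle+\langle a,b\rangle.$$
*Then $\|\mathcal D_{j,k}\|_2\le e_l2^{-(j+k)/2}$, where $e_l=(1+\beta)(2\Lambda^2)^l$.*

*Proof.* Both errors vanish at height $0$. We use induction on $l$.

(a) Apply Lemma B.2 to $\varphi(b')=\sum_iw_i\langle a_i,b'\rangle$ with $e=\lambda^l\Lambda^{l-1}$. Then use that $\sigma_l$ is $1$-Lipschitz.

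(b) Let $\mathcal D'$ be the same mixed difference formed with $[\cdot,\cdot]$. For a graph tree $b'$ of height $l-1$, define
$$\varphi(b')=a^{(j)}[\langle\cdot,b'\rangle]-a[\langle\cdot,b'\rangle],$$
regarded as an element of the $L^2$ space of the randomness of $a^{(j)}$. Then $\mathcal D'=b^{(k)}[\varphi]-b[\varphi]$. We check the two hypotheses of Lemma B.2 for $\varphi$.

First, Lemma B.2 for $a$, together with part (a), gives
$$\|\varphi(b_s)\|\le\Lambda^l2^{-j/2}\le\Lambda e_{l-1}2^{-j/2}.$$

Second, fix $s$ and $k'\le k$. Put $\psi(a')=\langle a',b_s^{(k')}\rangle-\langle a',b_s\rangle$, an element of the $L^2$ space of $b_s^{(k')}$. By part (a) and the induction hypothesis, $\psi$ satisfies the hypotheses of Lemma B.2 for the tree $a$, with $e=e_{l-1}2^{-k'/2}$. Hence, by Fubini's theorem,
$$\|\varphi(b_s^{(k')})-\varphi(b_s)\|_2=\|a^{(j)}[\psi]-a[\psi]\|_2\le\Lambda e_{l-1}2^{-(j+k')/2}.$$

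Lemma B.2 for $b$ now gives $\|\mathcal D'\|_2\le\Lambda^2e_{l-1}2^{-(j+k)/2}$.

It remains to pass through the activation. Put $z=[a,b]$, $Y=[a^{(j)},b]-z$ and $Y'=[a,b^{(k)}]-z$. Then
$$|\mathcal D_{j,k}|\le|\mathcal D'|+|\sigma_l(z+Y+Y')-\sigma_l(z+Y)-\sigma_l(z+Y')+\sigma_l(z)|\le|\mathcal D'|+\beta|Y||Y'|.$$
The variables $Y$ and $Y'$ are independent, so $\|YY'\|_2\le\Lambda^{2l}2^{-(j+k)/2}$ by part (a). Finally, $\Lambda^2e_{l-1}+\beta\Lambda^{2l}\le e_l$. ∎

**Lemma B.4.** *Let $\varphi$ be a real function on a finite set $\Omega$, and let $\hat\varphi$ be a random one. For any odd $T>8\log|\Omega|$, there are $T$ realizations of $\hat\varphi$ whose pointwise median is within $2\|\hat\varphi(\omega)-\varphi(\omega)\|_2$ of $\varphi(\omega)$ for every $\omega\in\Omega$.*

*Proof.* At a given $\omega$, one sample violates the bound with probability at most $1/4$. The median of $T$ independent samples violates it with probability at most $e^{-T/8}$. Take a union bound over $\Omega$. ∎

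**Lemma B.5.** *Let $\Omega$ be a finite set of graph trees of height $L$ and weight at most $\lambda$, where $1\le\lambda=\tilde O(1)$. The functions $\langle a,\cdot\rangle$, with $a$ of weight at most $1$, have an $\epsilon$-cover on $\Omega$ of log-cardinality $\tilde O(\epsilon^{-2}\log(2|\Omega|))$.*

*Proof.* Take the least $K$ with $2(\lambda\Lambda)^L2^{-K/2}\le\epsilon$, so that $2^K=\tilde O(\epsilon^{-2})$. By Lemmas B.3(a) and B.4, $\langle a,\cdot\rangle$ is within $\epsilon$ of a median of $O(\log(2|\Omega|))$ realizations of $\langle a^{(K)},\cdot\rangle$. By Lemma B.1 with $B=d$, each realization is described by $\tilde O(\epsilon^{-2})$ bits. ∎

### B.2. Upper Bounds

*Proof of Lemma 4.4.* Let $\|\cdot\|$ be the supremum norm on $\mathcal U$. Replacing $f$ by $f'$ changes each adversarial loss by at most $\|f-f'\|$.

The variable $Z_f=\widetilde R_m(f)-\widetilde R_u(f)$ equals $N/u\le2$ times the deviation of the training mean from the mean over all targets. By Lemma C.1, $Z_f-Z_{f'}$ has sub-Gaussian norm at most $C\|f-f'\|/\sqrt m$. For the zero network, $Z_0$ has sub-Gaussian norm at most $C/\sqrt m$.

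Let $\mathcal G\subseteq\mathcal F$ be a maximal set that contains $0$ and has pairwise distances greater than $4\mu$. Restricting to $\mathcal G$ changes $\sup|Z_f|$ by at most $8\mu$. The covering number of $\mathcal G$ at radius $2\epsilon$ is at most $\mathcal N(\mathcal F,\max\{\epsilon,2\mu\},\mathcal U)$, and its diameter is at most $2$. Lemma C.2 gives the claim. ∎

*Proof of Theorem 4.5.* (a) Round the features with error $\epsilon/3$. Take the least $K$ with $\Lambda^L2^{-K/2}\le\epsilon/3$. Let $\Omega$ be the set of all values of $b^{(K)}$, as $b$ ranges over the trees of all rounded inputs. By Lemma B.1, $\log|\Omega|=\tilde O(d/\epsilon^2)$.

Lemma B.5 gives an $\epsilon/3$-cover on $\Omega$ of log-cardinality $\tilde O(d/\epsilon^4)$. Suppose that $h$ in this cover approximates $\langle a_f,\cdot\rangle$. By Lemma B.3(a), the function
$$\xi\mapsto\mathbb E\,h(b^{(K)}),\qquad b\text{ the rounded tree of }\xi,$$
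is within $\epsilon$ of $f$ on all of $\mathcal X$. It depends on $f$ only through $h$.

(b) Round with error $\epsilon/2$, and take the least $K$ with $7(K+1)e_L2^{-K/2}\le\epsilon/2$. Then $2^K=\tilde O((1+\beta)^2/\epsilon^2)$.

For $0\le k\le K$, let $\Omega_k$ be the set of all values of the pair $\omega_k=(b^{(k)},b^{(k-1)})$ over all rounded inputs. Put
$$\varphi_a(\omega_k)=\langle a,b^{(k)}\rangle-\langle a,b^{(k-1)}\rangle.$$
For $k=0$, omit the second component and the second term. By Lemma B.1, $\log|\Omega_k|=\tilde O(d2^k)$.

Fix $a=a_f$. Apply Lemma B.4 on $\Omega_k$ to $\varphi_a$ and its random approximation $\varphi_{a^{(K-k)}}$, and let $h_k$ be the resulting median. For every rounded $b$ and every $k\ge1$, Jensen's inequality and Lemma B.3(b) give
$$\mathbb E|h_k(\omega_k)-\varphi_a(\omega_k)|\le2\|\mathcal D_{K-k,k}-\mathcal D_{K-k,k-1}\|_2\le6e_L2^{-K/2}.$$
For $k=0$, the expression inside the norm is $\mathcal D_{K,0}+\langle a^{(K)},b\rangle-\langle a,b\rangle$, and the same bound holds.

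We have $\sum_k\mathbb E\varphi_a(\omega_k)=\mathbb E\langle a,b^{(K)}\rangle$, which is within $e_L2^{-K/2}$ of $\langle a,b\rangle$. So $\xi\mapsto\sum_k\mathbb Eh_k(\omega_k)$ is within $\epsilon$ of $f$. Each $h_k$ is described by $\tilde O(d2^k)$ network sketches of $\tilde O(2^{K-k})$ bits each. The total is $\tilde O(d2^K)$ bits.

(c) With identity filters, each rounded input is a path ending in one of $(C/\epsilon)^d$ leaves, so Lemma B.5 applies directly.

For $L=2$, write
$$f(\xi)=\sigma_2\Big(\sum_s(P_2)_{vs}\,h\big((P_1X)_s\big)\Big),\qquad h(x)=\sigma_1(xW_1)W_2.$$
The functions $h$ are networks with identity filters on $[-1,1]^d$, and a cover of them gives a cover of $\mathcal F$. The case $L=1$ is contained in the case $L=2$. ∎

*Proof of Theorem 4.7.* We may assume $d\le m$, since $Gen(f)\le2$. Apply Lemma 4.4 with $\mu=(d/m)^{1/4}$ in case (a), and with $\mu=1/m$ in cases (b) and (c). ∎

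*Proof of the upper bound in Proposition 4.11.* We give three bounds on $\log\mathcal N(\mathcal F,\epsilon,\mathcal U)$.

First, there are at most $N(C/\epsilon)^{Rd}$ rounded attacked trees. Lemma B.5 gives $\tilde O(Rd/\epsilon^2)$.

Second, if $\epsilon\ge2\theta$, it suffices to cover the $N$ clean trees at scale $\epsilon/2$. This gives $\tilde O(1/\epsilon^2)$.

Third, let $\epsilon<2\theta$, and round with error $\epsilon/3$. A rounded attacked tree $b$ has a clean counterpart $\bar b$ with the same coefficients, whose leaves differ from those of $b$ by at most $2\theta$. We center the sketch at $\bar b$ by two changes at every vertex:

- perform step 3 also for $j=0$, with $b_s^{(-1)}:=\bar b_s$;
- append the whole clean list $((p_s,\bar b_s))_s$.

The weight is at most $2k+3\le\Lambda$, and the expectation telescopes as before. The proof of Lemma B.2 is unchanged if its first hypothesis is replaced by $\|\varphi(b_s)-\varphi(\bar b_s)\|\le e$. For $a$ of weight at most $1$, the induction in Lemma B.3(a) then runs with $e=2\theta\Lambda^{l-1}$. It gives error $2\theta\Lambda^L2^{-k/2}$, so $2^k=\tilde O(\theta^2/\epsilon^2)$ suffices.

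The clean graph is fixed. A centered sketch is therefore determined by the target, the outcomes of at most $\Lambda^L2^k$ draws of nodes, and the rounded features at the sampled leaves. This takes $\tilde O(d2^k)$ bits. The proof of Theorem 4.5(a) now gives $\tilde O(\theta^2d/\epsilon^4)$.

Finally, apply Lemma 4.4 with $\mu$ equal to $1/m$, $2\theta$ or $(\theta^2d/m)^{1/4}$, truncated to $[1/m,1]$, whichever gives the smallest bound. ∎

*Proof of the upper bound in Proposition 4.13.* There are at most $Nn^{2\kappa}$ attacked inputs, so Lemma B.5 gives log-cardinality $\tilde O(\kappa/\epsilon^2)$. Also, every leaf is one of the $n$ clean feature vectors. The proof of Theorem 4.5(a), with $B=n$ and no rounding, gives $\tilde O(1/\epsilon^4)$. Apply Lemma 4.4. ∎

*Proof of Proposition 4.15.* A tree for layer $l$ now carries $J$ lists, the $s$-th consisting of trees for layer $\tau(l,s)$. The pre-activation $[a,b]$ is the combination of the $J$ bilinear sums with coefficients $\alpha_{l,s}$. Sketch each list separately. Lemma B.2 applies to each list, and $\sum_s|\alpha_{l,s}|\le1$, so the triangle inequality preserves both parts of Lemma B.3. The size bounds of Lemma B.1 grow by a factor of at most $J^L$. The other steps are unchanged. ∎

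### B.3. Lower Bounds

The network will store a table that records which targets are in $S$. It can retrieve an encoded row of this table cheaply, but not a single entry. The attacker supplies, through the neighbors of a target, a proof that the target's entry says "not in $S$". The network errs only when it accepts such a proof.

We measure ReLU expressions by their *cost*, which is the $\ell_1$ path norm. A variable and the constant $1$ have cost $1$. The cost of $\sum c_ih_i$ is $\sum|c_i|\operatorname{cost}(h_i)$, and ReLU and aggregation preserve cost. Dividing each neuron by its cost shows that a bias-free ReLU GCN, divided by its cost, lies in $\mathcal F$ (Neyshabur et al., 2015).

We use one elementary fact repeatedly. Let $\psi$ be an $O(1)$-Lipschitz piecewise linear function with $O(q)$ breakpoints, all of size $O(q)$, and with $|\psi(0)|=O(q)$. Then $\psi$ of a sum of $O(q)$ variables is an expression with one hidden layer and cost $O(q^2)$.

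Let $D=2^k$ with $k\ge2$. Index the coordinates of $x\in\{\pm1\}^D$ by $t\in\{\pm1\}^k$. Given $t$, put $x^k=x$, and let $x^j$ be the half of $x^{j+1}$ selected by $t_{j+1}$. Thus $x^j$ is the dyadic block of length $2^j$ that contains position $t$, and $x^0=x_t$. The honest proof is
$$\pi(x,t)=(x^0,\dots,x^{k-1})\in\{\pm1\}^{D-1}.$$

**Lemma B.6 (verifier).** *There are a set $\mathcal C\subseteq\{\pm1\}^D$, a number $\eta\in[c/k^2,1)$, and a ReLU expression $V(x,t,z)$ with one hidden layer and cost $O(k^2)$, with the following properties. The set $\mathcal C$ projects bijectively onto $\{\pm1\}^I$ for some set $I$ of $D/2$ coordinates. For all $x\in\mathcal C$ and $t\in\{\pm1\}^k$:*

1. *if $x_t=1$, then $V(x,t,\pi(x,t))=0$;*
2. *if $x_t=-1$, then $V(x,t,z)\ge\eta$ for all $z\in\mathbb R^{D-1}$;*
3. *$V(x,t,0)\ge1$.*

*Proof.* Let $q\in[16k,32k)$ be a power of two, and put $3\eta=2^{-14}q^{-2}$. Call a level $j<k$ *large* if $3\eta2^j\ge1$.

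**Checks.** For large $j$, we claim that there are eight partitions of $[2^j]$ into sets of size $q$, called checks, with this property:

> $(*)$ Every set of $e\le3\eta2^j$ points meets at least $4e$ checks in exactly one point.

Choose the partitions independently at random. For a fixed set of size $e$, reveal the checks of its points one at a time. Each of the $8e$ steps hits a previously hit check with conditional probability at most $2eq/2^j$. So the probability that some set has more than $2e$ such repetitions is at most
$$\sum_{1\le e\le3\eta2^j}\Big(\frac{3\cdot2^j}e\Big)^e2^{8e}\Big(\frac{2eq}{2^j}\Big)^{2e}\le\sum_{e\ge1}\Big(\frac3{16}\Big)^e<1.$$
With at most $2e$ repetitions, at least $6e$ checks are hit, and at most $2e$ of them are hit more than once. This proves $(*)$.

**Code.** Require the product of the entries in every check to be $+1$, in every dyadic block of every large level. These are at most $8kD/q\le D/2$ linear conditions over $\mathbb F_2$. The solutions therefore realize all sign patterns on some set $I$ of $D/2$ coordinates. Keep one solution for each pattern to form $\mathcal C$.

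**The expression.** Write $z=(z^0,\dots,z^{k-1})$ with $z^j\in\mathbb R^{2^j}$. Put $z^k=x$ and $y^j=\operatorname{sgn}(z^j)$, with $\operatorname{sgn}(0)=1$. Let $|\cdot|$ denote the mean absolute value of the entries of a vector, and let $\psi$ be the distance to $\{-q,-q+4,\dots,q\}$. Define
$$B_j=|z^j-y^j|,\qquad C_j=|z^j-\operatorname{half}_{t_{j+1}}(z^{j+1})|,\qquad E_j=2^{-j}\sum_{\text{checks }Q}\psi\Big(\sum_{i\in Q}z^j_i\Big),$$
where $E_j=0$ if $j$ is not large. Set
$$V_0=|z^0-1|+\sum_{j<k}(B_j+C_j+E_j).$$

The term $B_j$ has cost $O(1)$, and $E_j$ has cost $(8/q)\cdot O(q^2)=O(k)$. To implement $C_j$, take the mean over $i$ of
$$\sum_{s=\pm1}\sum_\pm\operatorname{ReLU}\Big(\pm\big(z^j_i-\operatorname{half}_s(z^{j+1})_i\big)-1+st_{j+1}\Big).$$
This has cost $O(1)$. The terms with $s=t_{j+1}$ give $C_j$. The others are nonnegative and vanish when $z$ is a sign vector. We obtain $V\ge V_0$ of cost $O(k^2)$, with equality on sign vectors. Properties 1 and 3 follow.

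**Soundness.** Suppose that $V_0\le\eta$. Let $e_j$ be the fraction of positions where $y^j$ differs from $x^j$. We show $e_j\le\eta$ by downward induction, starting from $e_k=0$.

With $B_k=0$, we have
$$|y^j-\operatorname{half}_{t_{j+1}}(y^{j+1})|\le B_j+C_j+2B_{j+1}\le2\eta.$$
These two sign vectors therefore differ in a fraction at most $\eta$ of positions, and $e_j\le\eta+2e_{j+1}\le3\eta$.

If $j$ is not large, this forces $e_j=0$. If $j$ is large, $(*)$ shows that $y^j$ violates at least $4e_j2^j$ checks, and $\psi=2$ on each of them. Since $\psi$ is $1$-Lipschitz and each position lies in eight checks,
$$8e_j\le E_j+8B_j\le8\eta.$$

This completes the induction, so $y^0=x_t$. Also $|z^0-1|<1$ gives $y^0=1$. Hence $x_t=1$, which proves property 2. ∎

The attacker will send the Fourier transform of its proof, so we need this transform to have small entries. Write $D=rd'$, with $r$ and $d'$ powers of two. Index the entries of $z$ by distinct pairs $(J,c)$ with $J\subseteq[\log_2r]$ and $c\in[d']$, and give the one unused pair the value $0$. Put $h=3\sqrt k$. Given signs $\zeta_{J,c}$, call $x\in\mathcal C$ *flat* if
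$$\Big|\sum_J\chi_J(s)\,\zeta_{J,c}\,\pi(x,t)_{J,c}\Big|\le h\sqrt r\qquad\text{for all }t,\ c\text{ and }s\in\{0,1\}^{\log_2r}.$$

**Lemma B.7.** *For some $\zeta$, the flat words realize all sign patterns on a set $\mathcal T$ of $D/4$ coordinates.*

*Proof.* For random $\zeta$, Hoeffding's inequality shows that a given word fails to be flat with probability at most $2D^2e^{-h^2/2}\le1/2$. So for some $\zeta$ at least half of $\mathcal C$ is flat. Apply Lemma C.3 to the projections onto $I$. ∎

**Lemma B.8.** *Let $L\ge3$, and let $M,r,d'$ be powers of two with $D=rd'\ge4$ and $MD\ge4N$. Put $p=\log_2(MD)$. Suppose that $d\ge d'+2p+2$ and $0<\theta\le1/(32(p+2))$. There is a forest, with components of $3r+L-1$ nodes, on which the ReLU GCN $\gamma$-overfits $N$ targets under the $\theta$-feature attack, where*
$$\gamma=c_L\,p^{-7}\min\{M^{-1/2},\ \theta r^{-1/2}\}.$$
*The overfitting networks are at least $\gamma$ at every clean target.*

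*Proof.* **The graph.** Name the targets by distinct pairs $(\alpha,t)$, with $\alpha\in\{0,1\}^{\log_2M}$ and $t\in\mathcal T$. Each target has its own component. A path of $L-2$ edges joins the target to a *hub*. The hub is also adjacent to $r$ *relays*, indexed by $s\in\{0,1\}^{\log_2r}$. Each relay has two pendant leaves.

The first feature coordinate is $1/2$ at every node. At the leaves of relay $s$, the other coordinates hold a flag equal to $1$, the bits of $\alpha$, $s$ and $t$ written in $\{0,1\}$, and $d'$ *payload* coordinates equal to $0$. All remaining entries, at all nodes, are $0$.

**The table.** Given $S$, Lemma B.7 provides for each $\alpha$ a flat word $x(\alpha)$ such that, for $t\in\mathcal T$,
$$x(\alpha)_t=-1\iff(\alpha,t)\in S.$$
By Parseval's identity and the Cauchy–Schwarz inequality, each coordinate of $x(\alpha)$ is a linear combination of the characters $\chi_J(\alpha)$ whose coefficients have $\ell_1$ norm at most $\sqrt M$.

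**First layer.** Consider the aggregated, attacked feature vector at a node other than a leaf. Let $\omega\ge1/4$ be its first coordinate, and let $y$ be the vector of its other coordinates divided by $\omega$. At a relay, each coordinate of $y$ is within $8\theta$ of the clean value stored at that relay's leaves. At the hub and along the path, each coordinate is within $8\theta$ of $0$.

Let $\Phi_1,\Phi_2$ vanish on $(-\infty,1/4]$ and satisfy
$$\Phi_1(e+1+\tau)=(-1)^e,\qquad\Phi_2(e+1+\tau)=(-1)^e\tau\qquad(e=0,\dots,p,\ \ |\tau|\le1/4).$$
Extend them linearly between these intervals and by constants to the right. For a set $J$ of at most $p$ bit coordinates and a payload coordinate $c$, define
$$G_J=\omega\,\Phi_1\Big(y_{\rm flag}+\sum_{j\in J}y_j\Big),\qquad G'_{J,c}=\omega\,\Phi_2\Big(y_{\rm flag}+\sum_{j\in J}y_j+y_c\Big).$$
By homogeneity, these are linear combinations of bias-free first-layer neurons, with cost $O(p^2)$.

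An attack moves each argument by at most $8\theta(p+2)\le1/4$. So under every attack, all these neurons vanish at the hub and along the path. At a relay, $G_J$ is exactly $\omega$ times the character of the bits in $J$.

**Second layer.** Let a bar denote aggregation at the hub, and put
$$\nu=\bar G_\emptyset=\frac1{r+2}\sum_s\omega_s\ge\frac1{12}.$$
All relays of a component hold the same $\alpha$ and $t$. Hence the values $\bar G_J$ include $\nu\chi_J(\alpha)$ and $\nu t_j$. For sets $J$ of bits of $s$, define
$$z_{J,c}=\zeta_{J,c}\,\frac{h\sqrt r}{\theta}\,\frac{\bar G'_{J,c}}\nu.$$
Every entry of $\nu\cdot(1,x(\alpha),t,z)$ is then a linear form in the $\bar G$ and $\bar G'$, with the same coefficients in all components. These coefficients have $\ell_1$ norm at most
$$\Xi=\max\{\sqrt M,\ h\sqrt r/\theta\}.$$
By homogeneity again, a linear combination of second-layer neurons at the hub equals
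$$F=\nu\big(V(x(\alpha),t,z)-\eta/2\big),$$
and it has cost $O(p^4\Xi)$.

**Remaining layers.** Each later hidden layer passes this value on, using $F=\operatorname{ReLU}(F)-\operatorname{ReLU}(-F)$. By induction, all neurons of layer $l$ vanish at the path node at distance $j$ from the hub whenever $l\le j+1$. So the output at the target is $\frac12\,3^{3-L}F$. Dividing by the cost gives $f\in\mathcal F$ whose output is a fixed multiple of $F$, with multiplier at least $c_L/(p^4\Xi)$.

**Margins.** If $(\alpha,t)\in S$, then $V\ge\eta$ under every attack, so $F\ge\eta/24$. The same bound holds at every clean target, where $z=0$.

If $(\alpha,t)\notin S$, the attacker sets payload coordinate $c$ at both leaves of relay $s$ to
$$\Delta_{s,c}=\frac\theta{h\sqrt r}\sum_J\chi_J(s)\,\zeta_{J,c}\,\pi(x(\alpha),t)_{J,c}. \tag{3}$$
Flatness gives $|\Delta_{s,c}|\le\theta$. For this attack,
$$\bar G'_{J,c}/\nu=\frac1r\sum_s\chi_J(s)\Delta_{s,c}.$$
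Fourier inversion gives $z=\pi(x(\alpha),t)$. Thus $V=0$ and $F\le-\eta/24$. Since $\eta\ge c/p^2$ and $h\le3\sqrt p$, the lemma follows. ∎

*Variant without a verifier.* Take $r=1$ and $N\le M<2N$, and give each target its own $\alpha$. Let $F$ be $\nu$ times the desired sign, expanded in the characters $\chi_J(\alpha)$. The same proof gives overfitting with margin $\tilde\Omega(N^{-1/2})$ for all $0\le\theta\le c/\log N$.

*Proof of the lower bound in Proposition 4.11.* If $\theta<m^{-1/2}$, then $\Gamma\le2m^{-1/2}$ and the variant suffices.

Otherwise, let $\epsilon$ be the minimum in the definition of $\Gamma$. Then $m^{-1/2}\le\epsilon\le\theta$, so $\Gamma\le2\epsilon$. We may assume $d\le m$, since a larger $d$ does not change $\epsilon$. Choose powers of two as follows:

- $r$ is the largest one not exceeding $\min\{R/(L+2),\ \theta^2/\epsilon^2\}$;
- $d'$ is the largest one not exceeding $d/2$;
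- $M\ge1$ is the smallest one with $Mrd'\ge8m$.

Then
$$D=rd'\ge c_L\min\{Rd,\ \theta^2d/\epsilon^2\}\ge c_Lm\epsilon^2,$$
so $M\le C_L/\epsilon^2$. Moreover $\theta/\sqrt r\ge\epsilon$, $3r+L-1\le R$ and $p=O(\log m)$. Lemma B.8 gives $\gamma\ge c_L\epsilon/\log^7m$. ∎

*Proof of Theorem 4.8.* In the preceding proof take $R=m$ and $\theta=c/\log m$. Then $\theta\ge m^{-1/2}$ and $\epsilon\ge\theta(d/m)^{1/4}$. The claim about clean targets is part of Lemma B.8. ∎

*Proof of the lower bound in Proposition 4.13.* Put $Q=\lceil C\log^5m\rceil$. If $\kappa<4Q$, use the variant without a verifier. Every edge of its forest has an endpoint of degree at most two, so none can be deleted.

Otherwise, let $D=r$ be the largest power of two not exceeding $\min\{\kappa/Q,\sqrt m\}$. Let $d'=1$, and let $M$ be the least power of two with $Mr\ge8m$. Use the network of Lemma B.8 with $1/4$ in place of $\theta$ in the definition of $z$ and in (3). In the graph, replace each relay by $2Q$ copies. The leaves of $Q$ copies have the fixed payload $1/4$, and those of the other $Q$ have payload $-1/4$.

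Only edges between a hub and a relay can be deleted, and at least $Qr$ relays stay attached to each hub. Their neighborhoods are unchanged. The first-layer identities and the bound $\nu\ge1/12$ therefore remain valid. So $F\ge\eta/24$ on $S$ under every attack.

For a target outside $S$, the attacker keeps exactly $Q$ copies of each relay. This deletes $Qr\le\kappa$ edges and respects the degree constraint. The mean payload of the kept copies can be any point of a grid of spacing $1/(2Q)$ in $[-1/4,1/4]$.

Round each value in (3) to an adjacent grid point, at random, independently and without bias. Each rounding has variance at most $1/(16Q^2)$. Hence each $z_J$ has mean $\pi(x(\alpha),t)_J$ and variance at most $h^2/Q^2$. Since $V$ has cost $O(k^2)$ and vanishes at the honest proof,
$$\mathbb EV\le O(k^2)\,h/Q\le\eta/4$$
when the constant in $Q$ is large enough. So some admissible deletion gives $F\le-\eta/48$.

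The resulting margin is $\tilde\Omega(\min\{M^{-1/2},r^{-1/2}\})=\tilde\Omega(\sqrt{r/m})$, as required. ∎

*Proof of Proposition 4.10.* Put $s=\lfloor d/12\rfloor\ge2$. By Hoeffding's inequality and a union bound, there are vectors $x(b)\in\{\pm1\}^d$, indexed by $b\in\{0,1\}^s$, with pairwise inner products at most $d/2$.

Split the targets, all labeled $+1$, into $s$ groups of nearly equal size. Give group $j$ the attack set $\{x(b):b_j=1\}$ of one-node inputs. For $w=-x(b)/d$, the adversarial loss on group $j$ equals $1-\psi(-1)$ if $b_j=1$. Otherwise it is at most $1-\psi(-1/2)$.

Let $Y_j$ be the number of training nodes minus the number of test nodes in group $j$, and choose $b_j=1$ exactly when $Y_j>0$. Since $\sum_jY_j=0$,
$$\sup_fGen(f)\ge\frac{\psi(-1/2)-\psi(-1)}{2m}\sum_j|Y_j|.$$
A group of size $g\le N/2$ has $\mathbb EY_j^2=g(N-g)/(N-1)\ge g/2$. Lemma C.1 gives $\mathbb EY_j^4\le3g^2$. By Hölder's inequality, $\mathbb E|Y_j|\ge c\sqrt g\ge c\sqrt{m/s}$. Sum over $j$. ∎

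## C. Additional Lemmas

**Lemma C.1** (Hoeffding, 1963, Theorem 4). *Let $Y$ be the sum of a sample drawn without replacement from a finite list of reals, and let $Y'$ be the sum of a sample of the same size drawn with replacement. Then $\mathbb E\phi(Y)\le\mathbb E\phi(Y')$ for every continuous convex $\phi$. In particular, Hoeffding's inequality holds for sampling without replacement.*

**Lemma C.2** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6). *Let $(Z_t)$ be indexed by a finite metric space $(T,\rho)$, and let each $Z_t-Z_s$ have sub-Gaussian norm at most $A\rho(t,s)$. With probability at least $1-2e^{-x^2}$,*
$$\sup_{t,s}|Z_t-Z_s|\le CA\Big(\int_0^\infty\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon+x\operatorname{diam}T\Big).$$

**Lemma C.3** (Sauer–Shelah). *A subset of $\{\pm1\}^n$ with more than $\sum_{i<s}\binom ni$ elements realizes all sign patterns on some $s$ coordinates. In particular, for even $n$, a subset with at least $2^{n-1}$ elements does so on some $n/2$ coordinates.*

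## D. Limitations

The depth is fixed. The power of the logarithm in the upper bounds grows linearly with $L$, and we have not optimized it. Filters with row norm $g>1$ incur the usual factor $g^L$. Max aggregation is not covered.

The lower bounds are worst-case statements, and the ReLU constructions require $d\ge C\log m$. They exhibit exact minimizers of an adversarial margin objective that fail on every test node. They do not show that gradient descent finds these minimizers, or that every learning algorithm needs $d/\gamma^4$ labels.
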